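# Short, Rare, and Blind Steps: The Optimal Spectral Gap of Exact Private MCMC on Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain Monte Carlo (MCMC) on large sensitive datasets should preserve the posterior, protect each record, and read little data per iteration. DP-Fast MH (Zhang & Zhang, 2023) is designed to do all three. In this paper, we ask how fast any chain with these properties can converge. We consider $N$ convex $c$-Lipschitz energies on a $d$-dimensional ball of diameter $A$, expected batch size $b$, and $(\epsilon,\delta)$-differential privacy per iteration. We show that the best worst-case spectral gap is

$$\Theta\left(\frac bN\cdot\frac{\epsilon^2}{c^2A^2}\cdot\frac1{\min\{d,\log(\epsilon/\delta)\}}\right),$$

provided $N$ is large, $\delta$ is small, and the minimum is at most $\exp((cA/\epsilon)^{2/5})$. The impossibility result covers every transition kernel, including those that use gradients or data-dependent preconditioners. Its main ingredient is a posterior whose slow direction is hidden inside nested random subspaces. We also show that under pure privacy, any dimension-free guarantee on the gap must be exponentially small in $(cA/\epsilon)^2$.

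## 1 Introduction

Bayesian inference usually relies on MCMC, and every iteration of MCMC can leak information about the data. A standard remedy is to make each iteration differentially private (DP). An algorithm that does so while keeping the posterior stationary is called *exact*.

Zhang & Zhang (2023) proposed DP-Fast MH, a Metropolis-Hastings (MH) algorithm designed to be exact and private while using minibatches. They bound its spectral gap from below, relative to standard MH with the same proposal, and interpret the bound as a trade-off among privacy, batch size, and convergence rate. A guarantee for one algorithm does not show which costs are unavoidable. In particular, it leaves open whether a better proposal, or a chain with no accept/reject step, could be much faster.

There is a reason to hope so. Suppose the energies are $c$-Lipschitz on a domain of diameter $A$. An exact posterior sample is then $(2cA,0)$-DP in every dimension, so at $\epsilon=2cA$ the optimal gap is at least one. If the budget is $R$ times smaller, one might expect to spread each sample over about $R^2$ iterations, at least for log-concave posteriors. A log-concave posterior on a ball has only a few wide directions, and a preconditioned chain could spend its budget on those.

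In this work, we show that this is impossible, and we determine the true cost. Write

$$R=cA/\epsilon,\qquad d_\delta=\min\{d,\log(\epsilon/\delta)\}.$$

Our contributions are as follows:

- We prove a lower bound on the relaxation time of every exact private chain (Theorem 1). Its steps are *short*, which costs a factor $R^2$. Useful steps are *rare*, which costs $N/b$. They are also *blind* to the slow direction, which costs $d_\delta$. The three costs multiply.
- We match the bound up to an absolute constant with a lazy Gibbs sampler assembled from known tools (Theorem 2 and Corollary 1). In the range stated in the abstract, neither preconditioning nor minibatching improves on this sampler by more than a constant in the worst case.
- Under pure DP, we give log-concave posteriors that force relaxation time $\exp(\Omega(R^2))$ in high dimension, even with full batches (Corollary 2).

## 2 Related Work

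**DP MCMC.** Private MH algorithms were developed by Heikkilä et al. (2019), Yıldırım & Ermiş (2019), and Zhang & Zhang (2023), and private Hamiltonian Monte Carlo by Räisä et al. (2021). These works analyze particular algorithms. The closest negative result is due to Bertazzi et al. (2025), who show that a chain cannot be both close to the posterior and much more private than it. That argument compares the chain with the privacy of a posterior sample, which is dimension-free in our setting. We know of no earlier dimension-dependent bound on the gap of all exact private chains.

**DP Posterior Sampling.** A posterior sample is an instance of the exponential mechanism (McSherry & Talwar, 2007; Wang et al., 2015). Gopi et al. (2022) found its sharp privacy guarantee under strong convexity. Our Theorem 2 combines their result, the proximal sampler of Lee et al. (2021), and the conductance method of Lovász & Simonovits (1993). We claim no new technique for it.

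**Lower Bounds for Minibatch MCMC.** Zhang et al. (2020) bound the batch size of exact minibatch accept/reject tests. Johndrow et al. (2020) show that many subsampling chains need nearly $N$ reads per relaxation time. Both use the difficulty of detecting a small imbalance in the data, as we do. Neither considers privacy, which we show raises the cost to order $NR^2d_\delta$ reads.

**Lower Bounds for DP.** Hiding a direction by group privacy is the packing method of Hardt & Talwar (2010), applied to principal components by Chaudhuri et al. (2013) and Kapralov & Talwar (2013). One application of it does not give a factor $1/d$ here. We apply it at $\log d$ nested scales, while accounting for the fact that the chain already holds a sample from the posterior.

## 3 Preliminaries

### 3.1 Exact Minibatch Samplers

A dataset $D=(U_1,\dots,U_N)$ is a list of energy functions, which we call records. Its posterior is $\pi_D\propto e^{-V_D}$ on $\Theta$, where $V_D=\sum_iU_i$.

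**Assumption 1.** *$\Theta\subset\mathbb R^d$ is a Euclidean ball of diameter $A$, and each $U_i$ is convex and $c$-Lipschitz.*

This is a special case of the two assumptions of Zhang & Zhang (2023), with $c_i=c$ and $M(\theta,\theta')=\|\theta-\theta'\|$. Our impossibility result therefore also holds for their larger class.

A *sampler* is a measurable randomized algorithm that receives $\theta\in\Theta$, reads records adaptively, and returns $\theta'\in\Theta$. One read reveals the whole function $U_i$, and all other computation is free. Let $P_D$ be its transition kernel. The sampler is *exact* if $\pi_DP_D=\pi_D$ for every $D$. It has *batch size* $b$ if it reads at most $b$ distinct records in expectation, for every $\theta$ and $D$. Taking $b=N$ permits arbitrary preprocessing of the data.

The spectral gap is

$$\gamma(P_D)=\inf_f\frac{\mathbb E\,(f(\theta')-f(\theta))^2}{2\operatorname{Var}_{\pi_D}f},\qquad\theta\sim\pi_D,\quad\theta'\sim P_D(\theta,\cdot).$$

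For reversible chains this is the usual gap, and $1/\gamma$ is the relaxation time. For other chains it is the gap of the additive reversibilization.

### 3.2 Differential Privacy

**Definition 1.** *A sampler is $(\epsilon,\delta)$-DP per iteration if $P_D(\theta,S)\le e^\epsilon P_{D'}(\theta,S)+\delta$ for every $\theta$, every event $S$, and all $D,D'$ that differ in one record.*

Only the next state is protected, so proposals and minibatches may stay secret. Put $\eta=\delta/\epsilon$. Iterating the definition gives *group privacy*: if $D,D'$ differ in at most $s$ records and $0\le g\le1$, then

$$P_Dg(\theta)\le e^{s\epsilon}\big(P_{D'}g(\theta)+\eta\big).\tag{1}$$

We study

$$\gamma^*=\sup\ \inf_D\gamma(P_D),$$

where the supremum is over exact samplers of batch size $b$ that are $(\epsilon,\delta)$-DP per iteration.

Throughout, $d\ge2$, $1\le b\le N$, $0<\epsilon\le1$, $0\le\delta\le\epsilon/e$, and $R\ge1$. When $\delta=0$, we have $d_\delta=d$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

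## 4 Hard Posteriors for Private Markov Chains

In this section, we build the datasets used in the lower bound. Rescale so that $\Theta$ is the unit ball, and set $r=\epsilon/c=2/R$. Fix $m$ with $1\le m\le d_\delta$ and $\log m\le10^{-6}R^2$. Assume that, for a large absolute constant $C_0$,

$$N\ge C_0\,(m^2+d)\,\epsilon^{-2}\log(2NR).\tag{2}$$

Let $n=2^{k+1}$ be the largest power of two not exceeding $\max\{2,m/100\}$. Then

$$\frac m{200}\le n\le\min\{d,2m\},\qquad5^n\eta^{0.95}\le25\eta^{0.9},\qquad r\sqrt{k+1}\le\frac1{320}\ \text{ if }k\ge1.\tag{3}$$

The construction has three parts.

**Cancelling Records.** Let $q=\lfloor N/(6n)\rfloor$. A dataset is *padded* if it contains exactly $q$ copies of each of the $2n$ linear functions $\pm c\theta_1,\dots,\pm c\theta_n$, and at least $q$ zero functions. These records do not affect the posterior. However, a sampler that reads few of them cannot verify that they cancel.

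**Nested Hidden Subspaces.** Let $I_j=\{2^j+1,\dots,2^{j+1}\}$ for $1\le j\le k$, and let $I_{k+1}=\{n+1,\dots,d\}$. Define

$$V(z)=L_0\big(\tfrac12-z_1\big)_++\sum_{j=1}^{k+1}L_j\|z_{I_j}\|,\qquad L_0=8k,\quad L_j=4\sqrt{k+1}\,|I_j|.\tag{4}$$

Let $O$ be an orthogonal transformation of the first $n$ coordinates. To form $D_O$, split the $j$th term of $V(O^{-1}\theta)$ into $\lceil L_j/c\rceil$ equal records, each convex and $c$-Lipschitz. Since $c\ge\epsilon/2$, condition (2) ensures that this uses at most $N/2$ records. Add the $2nq$ linear records, and fill the remaining places with zeros. Then $D_O$ is padded and has total energy $V(O^{-1}\theta)$.

The posterior is wide in the direction $z_2$ and becomes narrower in each successive block $I_1,\dots,I_k$. The first $2^{j+1}$ axes are encoded in so few records that changing all of them has a privacy cost small compared with $2^j$, apart from lower-order terms.

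**A Scale-Invariant Test Function.** The current state is a posterior sample, so it is correlated with the wide direction. A chain could exploit this by moving along the line through $0$ and $\theta$. We therefore use the test function

$$f(z)=\frac{z_2}{\max\{z_1,1/8\}},\qquad z=O^{-1}\theta.\tag{5}$$

Radial moves do not change $f$ while $z_1\ge1/8$. The first term of (4), which we call the *anchor*, keeps the posterior mostly in that region.

## 5 Theoretical Analysis on Step Size and Convergence

### 5.1 Step Size Analysis

Fix an exact, $(\epsilon,\delta)$-DP sampler of batch size $b$. We may assume that it first permutes the records uniformly at random. This preserves all three properties and cannot lower its worst-case gap. Then $P_D$ depends only on the multiset $D$, and new reads are draws without replacement.

Let $v\in\mathbb R^n$ consist of the first $n$ coordinates of $\theta'-\theta$, and put $\zeta=(NR)^{-2}+\eta^{0.9}$.

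**Lemma 1 (Steps are short and rare).** *Let $D$ be padded, $\theta\sim\pi_D$, and $\theta'\sim P_D(\theta,\cdot)$. Then*

$$\Pr(\|v\|>40r)\lesssim\zeta,\qquad\mathbb E\|v\|^2\lesssim\frac bNr^2+\zeta.$$

The proof is in Appendix A. The lemma contains no dimension factor. That factor comes from the direction of the step.

Draw $O$ from Haar measure and, independently, $z$ from the density proportional to $e^{-V}$ on $\Theta$. Set $\theta=Oz$ and draw $\theta'\sim P_{D_O}(\theta,\cdot)$. For $0\le j\le k$, define

$$F_j=\operatorname{span}(e_1,\dots,e_{2^{j+1}})\cap z^\perp,\qquad a_j=\mathbb E\|\Pi_{OF_j}\theta'\|^2,$$

where $\Pi$ denotes orthogonal projection. Since $\theta\perp OF_j$, the number $a_j$ is the mean squared step inside $OF_j$. Finally, let

$$w_j=\epsilon\sum_{i=0}^j\lceil L_i/c\rceil,\qquad u_j=(1+\sqrt{w_j})\,2^{-j/2}.$$

**Lemma 2 (Steps are blind).** *For $1\le j\le k$,*

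$$a_{j-1}\le\min\{1,\tfrac12+u_j\}\,a_j+e^{w_j}\eta.$$

The proof is in Appendix B. Each halving of the dimension nearly halves the mean squared step, as it would for a step in a uniformly random direction.

### 5.2 Convergence Analysis

Iterating Lemma 2 gives our main result, proved in Appendix C.

**Theorem 1 (Limit on the Convergence Rate).** *There is an absolute constant $C_0$ with the following property. Under Assumption 1, if $1\le m\le d_\delta$ and $N$ satisfies (2), then*

$$\gamma^*\le\frac{C_0\,b}{NR^2m}\exp\left(\frac{C_0(\log m)^{5/4}}{\sqrt R}\right)+C_0\Big(\frac\delta\epsilon\Big)^{0.9}.$$

Some additive term is necessary. A sampler that draws a fresh posterior sample with probability $\min\{\delta,b/N\}$, and otherwise stays put, is $(0,\delta)$-DP and has that gap.

For the matching bound, fix a noise density $\nu$ and consider the following sampler.

> **Algorithm 1 (Lazy proximal sampler).** With probability $1-b/N$, return $\theta$. Otherwise read all records, draw $\xi\sim\nu$, and set $y=\theta+\xi$. Return a sample from the density proportional to $\pi_D(\theta')\,\nu(y-\theta')$.

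**Theorem 2 (Achievable Convergence Rate).** *Under Assumption 1, there is a choice of $\nu$ for which Algorithm 1 is reversible, exact, and $(\epsilon,\delta)$-DP per iteration, and satisfies*

$$\gamma(P_D)\ge2^{-15}\frac b{NR^2d_\delta}\quad\text{for every }D.$$

The proof is in Appendix D. This theorem counts records read and makes no claim about arithmetic cost. Taking $m=d_\delta$ in Theorem 1 now gives the optimal rate.

**Corollary 1 (Optimal Rate).** *Suppose that $\log d_\delta\le R^{2/5}$, that (2) holds with $m=d_\delta$, and that $(\delta/\epsilon)^{0.9}\le b/(NR^2d_\delta)$. Then, with absolute constants,*

$$\gamma^*=\Theta\left(\frac{b\,\epsilon^2}{Nc^2A^2\min\{d,\log(\epsilon/\delta)\}}\right).$$

The corollary has three consequences.

First, the number of reads per relaxation time is of order $NR^2d_\delta$ for every batch size. On large datasets, no minibatch scheme beats skipping iterations at random by more than a constant in the worst case.

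Second, the logarithm in the variance of the Gaussian mechanism is a real cost for exact chains when $d\ge\log(\epsilon/\delta)$. In lower dimension, pure DP is just as fast.

Third, the noise in Algorithm 1 is isotropic and ignores the data. Adapting it to the posterior cannot improve the worst-case rate.

**Corollary 2 (Dimension-Free Guarantees).** *Let $\delta=0$ and $\kappa=(2C_0)^{-4}$. If $d\ge e^{\kappa R^2}$ and $N$ is large enough, then $\gamma^*\le C_0e^{-\kappa R^2/2}$, even for $b=N$.*

This follows from Theorem 1 with $m=e^{\kappa R^2}$, for which the exponential factor equals $\sqrt m$. Thus the dimension-free privacy of one posterior sample cannot be spread over the iterations of an exact, purely private chain with relaxation time polynomial in $R$.

## 6 Conclusions and Future Work

We determined the optimal spectral gap of exact private MCMC on bounded log-concave posteriors, jointly in privacy, batch size, and dimension. The lower bound applies to any sampler with the three properties that DP-Fast MH aims for.

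Several cases remain open. Our bounds agree up to constants only for $\log d_\delta\le R^{2/5}$, and up to a factor $d_\delta^{o(1)}$ for $\log d_\delta=o(R^2)$. We do not know whether the pure-DP gap tends to zero as $d\to\infty$ with $R$ fixed. We also do not determine the optimal batch size for datasets smaller than (2). Finally, non-reversible chains can mix faster than their gap suggests, and chains with a data-dependent auxiliary state lie outside our model.

## A Proof of Lemma 1

Let $t=\lfloor\sqrt N/n\rfloor$. Since $n\le2m$, condition (2) with $C_0$ large gives

$$q\ge\frac N{12n},\qquad\frac1\epsilon\le t\le\frac q4,\qquad5^ne^{-q\epsilon/4}\le(NR)^{-2}.\tag{6}$$

**A tilting identity.** Suppose $V_{D'}=V_D+\langle\lambda,\cdot\rangle$ with $\lambda\in\mathbb R^n$. Draw $\theta\sim\pi_D$ and $\theta'\sim P_{D'}(\theta,\cdot)$. Then

$$\mathbb E\,e^{\langle\lambda,v\rangle}=1.\tag{7}$$

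To see this, write $e^{-\langle\lambda,\theta\rangle}\pi_D(d\theta)=Z\pi_{D'}(d\theta)$ for a constant $Z$. By exactness at $D'$, the expectation equals $Z\int e^{\langle\lambda,\theta'\rangle}\pi_{D'}(d\theta')=1$. This is a one-step form of the identity of Hatano & Sasa (2001).

**Long steps.** Fix a unit vector $a\in\mathbb R^n$ and an integer $0\le s\le q$. Obtain $D'$ by replacing $s$ zero records with $c\langle a,\cdot\rangle$. By (7) and Markov's inequality, the event $\langle a,v\rangle\ge20r$ has probability at most $e^{-20s\epsilon}$ when the step is taken with $P_{D'}$. By (1), its probability when the step is taken with $P_D$ is at most

$$e^{-19s\epsilon}+\eta e^{s\epsilon}.$$

Choose $s=\min\{q,\lfloor\log(1/\eta)/(20\epsilon)\rfloor\}$, with $s=q$ if $\eta=0$. The bound is then $\lesssim e^{-q\epsilon}+\eta^{0.95}$.

The unit sphere of $\mathbb R^n$ has a $\frac12$-net with at most $5^n$ points, and $\|v\|\le2\max_a\langle a,v\rangle$ over this net. A union bound, (3), and (6) give $\Pr(\|v\|>40r)\lesssim\zeta$.

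**Small imbalances are hard to detect.** For $\omega\in\{\pm1\}^n$, obtain $D^\omega$ from $D$ by replacing $t$ copies of $-\omega_lc\theta_l$ with $\omega_lc\theta_l$, for each $l\le n$. Then $V_{D^\omega}=V_D+2tc\langle\omega,\cdot\rangle$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We claim that for every $\theta$,

$$H^2(P,Q)\lesssim b/N,\qquad\text{where }P=P_D(\theta,\cdot),\quad Q=P_{D^\omega}(\theta,\cdot).\tag{8}$$

Modify the sampler to abort with output $\bot$ as soon as it has read at least $N/8$ records, or at least $q/2$ copies of one of the $2n$ linear functions. Let $\tilde P$ and $\tilde Q$ be its output laws on $D$ and $D^\omega$.

Suppose it has read $i<N/8$ records without aborting. For each of the $2n$ linear functions, the probabilities of reading it next under the two datasets differ by $t/(N-i)$. Under $D^\omega$ this probability is at least $q/(4(N-i))$. All other records have equal probabilities under the two datasets. The $\chi^2$ divergence of the next read, and hence its KL divergence, is therefore at most

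$$\frac{8nt^2}{q(N-i)}\lesssim\frac1N.$$

The chain rule for KL divergence gives $H^2(\tilde P,\tilde Q)\le\mathrm{KL}(\tilde P\|\tilde Q)\lesssim b/N$.

Under $D$, the sampler reaches $N/8$ reads with probability at most $8b/N$. Among $\lfloor N/8\rfloor$ draws, a given linear function appears at least $q/2$ times with probability at most $e^{-q/4}$. Here we use the Chernoff bound, which remains valid without replacement (Hoeffding, 1963). By (6), $\tilde P(\bot)\lesssim b/N$. It follows that

$$\tilde Q(\bot)\le2\tilde P(\bot)+2H^2(\tilde P,\tilde Q)\lesssim b/N.$$

Finally, $H^2(P,\tilde P)\le2\tilde P(\bot)$ and $H^2(Q,\tilde Q)\le2\tilde Q(\bot)$. The triangle inequality for $H$ proves (8).

**Undetected imbalances limit movement.** Let $p,p_+,p_-$ be densities, with respect to a common measure, of $(\theta,\theta')$ when $\theta\sim\pi_D$ and the step uses $D$, $D^\omega$, and $D^{-\omega}$, respectively. By (8), their pairwise squared Hellinger distances are $\lesssim b/N$.

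Put $X=2tc\langle\omega,v\rangle$. By (7), $\int p_+e^X=\int p_-e^{-X}=1$. Cauchy-Schwarz then gives $\int\sqrt{p_+p_-}\,e^{\pm X/2}\le1$ for both signs. Hence

$$\frac18\int\sqrt{p_+p_-}\,X^2\le\int\sqrt{p_+p_-}\,\big(\cosh(X/2)-1\big)\le1-\int\sqrt{p_+p_-}\lesssim\frac bN.$$

Comparing $p$ with the smaller of $p_+$ and $p_-$ gives the pointwise bound

$$p\le2\sqrt{p_+p_-}+2(\sqrt p-\sqrt{p_+})^2+2(\sqrt p-\sqrt{p_-})^2.$$

Therefore $\int p\,\min\{1,X^2\}\lesssim b/N$.

Now average over a uniform $\omega$, noting that $p$ does not depend on $\omega$. For fixed $v$, the Paley-Zygmund inequality gives $\langle\omega,v\rangle^2\ge\|v\|^2/2$ with probability at least $1/12$. Since $tc\ge1/r$, we obtain

$$\mathbb E\min\{1,\|v\|^2/r^2\}\lesssim b/N.$$

The steps with $\|v\|\le40r$ thus contribute $\lesssim br^2/N$ to $\mathbb E\|v\|^2$. The remaining steps contribute $\lesssim\zeta$, because $\|v\|\le2$. ∎

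## B Proof of Lemma 2

The inclusion $F_{j-1}\subset F_j$ gives $a_{j-1}\le a_j$. It remains to prove the bound with the factor $\frac12+u_j$. Almost surely, $\dim F_j=2^{j+1}-1$.

Let $Y=\|\Pi_{OF_j}\theta'\|^2\in[0,1]$ and $B=\|\Pi_{OF_{j-1}}\theta'\|^2/Y$, with $B=0$ if $Y=0$. Put $s_0=\sqrt{w_j/2^j}$ and $g=Y(B-\frac12-s_0)_+$. Then $0\le g\le1$ and

$$a_{j-1}=\mathbb E[YB]\le(\tfrac12+s_0)\,a_j+\mathbb Eg.\tag{9}$$

**A decoy dataset.** Given $z$, and independently of $O$, let $G$ be a Haar orthogonal transformation of $F_j$, extended by the identity on $F_j^\perp$. Set $\tilde O=OG$. By invariance of Haar measure, $\tilde O$ is Haar distributed and independent of $(z,G)$. Moreover,

$$\theta=\tilde Oz,\qquad OF_j=\tilde OF_j,\qquad OF_{j-1}=\tilde OG^{-1}F_{j-1}.$$

The map $G$ acts only on the first $2^{j+1}$ coordinates. Thus $D_O$ and $D_{\tilde O}$ differ only in the records for terms $0,\dots,j$ of (4).

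Write $\tilde{\mathbb E}$ for the expectation when $\theta'$ is drawn from $P_{D_{\tilde O}}(\theta,\cdot)$ instead. Conditioning on $(z,O,G)$ and applying (1) gives

$$\mathbb Eg\le e^{w_j}\big(\tilde{\mathbb E}g+\eta\big).\tag{10}$$

**The decoy step.** Under $\tilde{\mathbb E}$, the triple $(z,\tilde O,\theta')$ has the law that $(z,O,\theta')$ has under $\mathbb E$. The variable $Y$ is a function of this triple, so $\tilde{\mathbb E}Y=a_j$.

Given the triple, $G$ is still Haar distributed. Hence $OF_{j-1}$ is a uniformly random subspace of $\tilde OF_j$ of dimension $2^j-1$. When $Y>0$, the conditional law of $B$ is therefore $\mathrm{Beta}\big((2^j-1)/2,\,2^j/2\big)$, whose mean is below $\frac12$.

A $\mathrm{Beta}(\alpha,\beta)$ variable is sub-Gaussian with variance proxy $1/(4(\alpha+\beta+1))$ (Marchal & Arbel, 2017). So $B>\frac12+s$ has conditional probability at most $e^{-2^js^2}$, and

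$$\tilde{\mathbb E}g\le a_j\int_{s_0}^\infty e^{-2^js^2}\,ds\le a_j\,e^{-w_j}\,2^{-j/2}.$$

Substituting into (10) and then (9) proves the lemma. ∎

## C Proof of Theorem 1

If $\log m>10^{-6}R^2$ and $C_0\ge32$, the exponential factor in the theorem is at least $m$. The claim then follows from the case $m=1$. We may therefore assume $\log m\le10^{-6}R^2$ and use the construction of Section 4.

Take $(O,z,\theta')$ as in Section 5.1. Put $z'=O^{-1}\theta'$ and $S=br^2/N+\zeta$.

**The variance.** Let $\pi$ be the law of $z$, and let $\pi^0$ be the corresponding law when the anchor is removed from (4). Under $\pi^0$, the density of $(z_1,z_2)$ on the unit disc is proportional to

$$\Pr(W\le1-z_1^2-z_2^2),\qquad W=\sum_j\Gamma_j^2.$$

Here the sum is over nonempty blocks, and the $\Gamma_j$ are independent Gamma variables with shape $|I_j|$ and rate $L_j$. We have

$$\mathbb EW=\sum_j\frac{|I_j|(|I_j|+1)}{L_j^2}\le\frac18,$$

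so $\Pr(W\le\frac14)\ge\frac12$. The density of $(z_1,z_2)$ is therefore at least $1/7$ wherever $z_1^2+z_2^2\le\frac34$.

This region contains the squares $[0.5,0.7]\times[0.3,0.5]$ and $[0.5,0.7]\times[-0.5,-0.3]$. We have $f\ge0.3$ on the first and $f\le-0.3$ on the second. The anchor is nonnegative, vanishes on both squares, and is at least $2k$ when $z_1<\frac14$. Consequently,

$$\operatorname{Var}_\pi f\gtrsim1,\qquad\frac{d\pi}{d\pi^0}\lesssim e^{-2k}\quad\text{on }\{z_1<\tfrac14\}.\tag{11}$$

Using $f(O^{-1}\theta)$ as the test function for $D_O$ and averaging over $O$ gives

$$\inf_D\gamma(P_D)\lesssim\mathbb E\,(f(z')-f(z))^2.\tag{12}$$

On the unit disc, $f$ is $72$-Lipschitz and $|f|\le8$. If $k=0$, Lemma 1 bounds (12) by a constant times $S$. This proves the theorem in that case, because $m\le400$. From now on, assume $k\ge1$.

**The increment.** By (3), $40r\le\frac18$. If $z_1\ge\frac14$ and $\|v\|\le40r$, then $z_1'\ge\frac18$. Since $F_0$ is spanned by $(-z_2,z_1,0,\dots,0)$, in this case

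$$|f(z')-f(z)|=\frac{|z_1z_2'-z_2z_1'|}{z_1z_1'}\le32\,\|\Pi_{F_0}z'\|.$$

Treating the other cases by the Lipschitz and uniform bounds on $f$, we obtain

$$\mathbb E\,(f(z')-f(z))^2\lesssim a_0+\mathbb E\big[\|v\|^2;\,z_1<\tfrac14\big]+\Pr(\|v\|>40r).\tag{13}$$

The last term is $\lesssim\zeta$ by Lemma 1.

**The middle term.** Replace the anchor records of $D_O$ by zeros. The resulting dataset $D_O^0$ is padded, and its posterior is $\pi^0$ in the coordinates $z$. The number of changed records, multiplied by $\epsilon$, is at most $8kr+1\le k+1$.

Apply (1) to $\|v\|^2/4$, change the law of $z$ using (11), and apply Lemma 1 to $D_O^0$. This gives

$$\mathbb E\big[\|v\|^2;\,z_1<\tfrac14\big]\lesssim e^{k+1}e^{-2k}(S+\eta)\lesssim S/n.$$

**The first term.** From (4),

$$w_j\le8kr+8r\sqrt{k+1}\,2^j+j+1.$$

Together with (3), this gives $w_j\le n$ for $j\le k$. It also gives

$$\sum_{j=1}^ku_j\lesssim1+\sqrt r\,(k+1)^{5/4}\lesssim1+\frac{(\log m)^{5/4}}{\sqrt R}.$$

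For a suitable absolute constant $C_1$, put $\Lambda=\exp\big(C_1(\log m)^{5/4}/\sqrt R\big)$. Then

$$\prod_{j=1}^k(\tfrac12+u_j)\le2^{-k}\exp\Big(2\sum_{j=1}^ku_j\Big)\lesssim\frac\Lambda n.$$

Lemma 1 gives $a_k\le\mathbb E\|v\|^2\lesssim S$. Iterating Lemma 2, whose factors are all at most one, yields

$$a_0\lesssim\min\{1,\Lambda/n\}\,S+ke^n\eta\lesssim\frac\Lambda n\cdot\frac{br^2}N+\zeta.$$

The last step uses $ke^n\le5^n$ and (3).

**Conclusion.** Substituting the three bounds into (13) and (12),

$$\inf_D\gamma(P_D)\lesssim\frac{\Lambda br^2}{nN}+(NR)^{-2}+\eta^{0.9}.$$

We have $r=2/R$ and $n\ge m/200$. Also $(NR)^{-2}\le b/(NR^2m)$, since $m\le N$. The theorem follows by taking $C_0$ large enough. ∎

## D Proof of Theorem 2

Staying put with probability $1-b/N$ preserves privacy and reversibility. It gives batch size $b$ and multiplies the gap by $b/N$. It therefore suffices to treat $b=N$.

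The kernel $P$ is the $\theta$-marginal of the two-block Gibbs sampler for $\pi_D(\theta)\nu(y-\theta)$, so it is reversible with respect to $\pi_D$. Given $\theta$, the law of $y$ does not depend on the data. We only need to check the privacy of $\theta'$ given $y$. For neighboring datasets, $V_D-V_{D'}$ is $2c$-Lipschitz.

**Privacy when $d\le\log(\epsilon/\delta)$.** Let $\nu$ be uniform on the ball of radius $\rho=\epsilon/(4c)$. On the ball of radius $\rho$ around $y$, the function $V_D-V_{D'}$ varies by at most $4c\rho=\epsilon$. The two conditional densities thus have ratio at most $e^\epsilon$.

Shifting $\nu$ by a distance $h$ changes it by at most $h\sqrt d/\rho$ in total variation. This holds because the ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d$.

**Privacy when $d>\log(\epsilon/\delta)$.** Let $\nu=\mathcal N(0,\sigma^2I)$ with $\sigma=\epsilon/(4c\sqrt{d_\delta})$. We use Theorem 2.1 of Gopi et al. (2022). It states that if two $\alpha$-strongly convex potentials on a convex set differ by a $G$-Lipschitz function, then their Gibbs measures satisfy every $(\epsilon,\delta)$ bound that holds between $\mathcal N(0,1)$ and $\mathcal N(G/\sqrt\alpha,1)$.

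Here the shift is $\mu=2c\sigma=\epsilon/(2\sqrt{d_\delta})$. Put $\tau=\epsilon/\mu-\mu/2$, which is at least $\sqrt{2d_\delta}$. For a standard normal $Z$, the additive privacy parameter at level $\epsilon$ is at most

$$\mathbb E\big(1-e^{-\mu(Z-\tau)}\big)_+\le\mu\,\mathbb E(Z-\tau)_+\le\mu e^{-\tau^2/2}\le\delta.$$

Shifting this $\nu$ by a distance $h$ changes it by at most $h/(2\sigma)$ in total variation.

**Spectral gap.** Let $h=\epsilon/(8c\sqrt{d_\delta})$, which is at most $A$. In both cases, the data processing inequality shows that $P(\theta,\cdot)$ and $P(\tilde\theta,\cdot)$ are within total variation $\frac12$ whenever $\|\theta-\tilde\theta\|\le h$.

Fix a set $T$ with $\pi_D(T)\le\frac12$. Let $J=\int_TP(\theta,T^c)\,\pi_D(d\theta)$, which also equals the flow from $T^c$ to $T$. Define

$$T_1=\{\theta\in T:P(\theta,T^c)<\tfrac14\},\qquad T_2=\{\theta\in T^c:P(\theta,T)<\tfrac14\},$$

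and let $T_3$ be the rest of $\Theta$. The sets $T_1$ and $T_2$ are at distance at least $h$.

If $\pi_D(T_1)\le\pi_D(T)/2$ or $\pi_D(T_2)\le\pi_D(T^c)/2$, then $J\ge\pi_D(T)/8$. Otherwise we use the isoperimetric inequality for log-concave measures on a convex set of diameter $A$ (Lovász & Simonovits, 1993):

$$\pi_D(T_3)\ge\frac{2h}A\min\{\pi_D(T_1),\pi_D(T_2)\}.$$

It gives $J\ge\pi_D(T_3)/8\ge h\,\pi_D(T)/(8A)$.

In either case the conductance $\Phi$ is at least $h/(8A)$. Cheeger's inequality $\gamma\ge\Phi^2/8$ (Lawler & Sokal, 1988) now gives

$$\gamma(P)\ge\frac{h^2}{512A^2}=\frac{2^{-15}}{R^2d_\delta}.\qquad∎$$
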